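# Functional mixture regression from a bounded number of measurements per curve

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In functional mixture regression (FMR), a scalar response depends on a random curve through one of several latent linear models. The existing consistency theorem for noisy, discretely measured curves requires the number $N$ of measurements per curve to diverge. We show that $N=4K-2$ measurements at random times suffice when there are at most $K$ groups. The slopes may be infinite-dimensional and the number of groups unknown, and no compact parameter set is needed. We assume moments of order above $4K-2$ and a nondegenerate predictor that is Hölder continuous in mean square. Linear growth in $K$ is unavoidable: $K-1$ measurements can fail under normal errors, and $2K-2$ under unspecified errors. In contrast, when the predictor and all errors are Gaussian and $K\ge2$, identification holds exactly when $N>\log_2K$. For a known number of separated normal groups with Sobolev slopes, under uniform sampling and uniform moment and nondegeneracy conditions on a centered predictor, we obtain the minimax rates for every $N\ge4K-2$. If the slopes are uniformly affinely independent, $N\ge6$ suffices for these rates.

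*Keywords:* Functional linear model; Identifiability; Method of moments; Minimax rate; Mixture regression; Sparse functional data.

## 1. INTRODUCTION

Longitudinal studies often record a predictor process at only a few times per subject, in populations that contain unrecognized subgroups. To describe such subgroups, Yao and others (2011) introduced FMR. For a process $X$ on $\mathcal T=[0,1]$ with mean $\mu$, the model is

$$Y=\int_{\mathcal T}\beta_Z(t)\{X(t)-\mu(t)\}\,dt+\varepsilon,\tag{1.1}$$

where the group label $Z$ is unobserved and the law of $\varepsilon$, including its mean, may vary with $Z$.

Their main result, Theorem 1 of their supplement, establishes consistency of maximum likelihood based on estimated principal component scores. It assumes normal errors, a known number of groups, slopes spanned by a fixed number of eigenfunctions, and a compact parameter set containing the truth. It also requires increasingly dense measurements, since each subject's scores must be recovered. Hoshikawa (2013) allowed the predictor law to differ between groups, under the same sampling conditions. Wang and others (2023) obtained order selection and minimax rates in a reproducing kernel framework, with rates that do not involve the sampling frequency. For a single group, Yan and Yao (2026a, 2026b) determined the minimax rates from sparse to dense designs. We know of no consistency result for several groups with a bounded number of measurements and a predictor of unknown law.

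We prove such a result and show that the number of measurements it uses has the optimal order in $K$. The theorem also dispenses with the fixed truncation, the known number of groups and the compact set, and it permits nonnormal errors when the slopes are distinct. In exchange, we need random measurement times, moments of order above $4K-2$ rather than four, and nondegeneracy in all directions of the predictor. Our estimators are based on moments instead of the likelihood.

Several ingredients have precedents. Regressing powers of the response on the predictor goes back to Beran and Hall (1992), and Chaganty and Liang (2013) used it for mixtures. Moment identification of mixtures is treated by Lindsay (1989), Moitra and Valiant (2010) and Anandkumar and others (2014). Products of distinct measurements were used by Yao and others (2005) and Yan and Yao (2026a) to remove measurement error from second moments.

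Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 discusses what remains open. Assumptions, lemmas and proofs occupy Sections 5–7.

## 2. FUNCTIONAL MIXTURE REGRESSION WITH FEW MEASUREMENTS

### 2.1 Model specification

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and put $X^c=X-\mu$. Let $\mathcal H$ be the closed span of the eigenfunctions of the covariance operator $G$ that have positive eigenvalues. Since $X^c\in\mathcal H$ almost surely, we take the slopes in $\mathcal H$.

The pair $(Z,\varepsilon)$ is independent of $X$, and $P(Z=k)=\pi_k>0$ for $k=1,\ldots,K_0$. A bound $K\ge K_0$ is given. Conditionally on $Z=k$, the error has law $F_k$, with mean $b_{k0}$ and variance $\sigma_k^2$. We consider two specifications.

- In the *normal model*, each $F_k$ is normal and the pairs $(\beta_k,F_k)$ are distinct.
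- In the *distribution-free model*, the $F_k$ are unspecified and the $\beta_k$ are distinct.

For independent subjects $i=1,\ldots,n$ we observe $Y_i$, the times $t_{ij}$, and

$$U_{ij}=X_i(t_{ij})+e_{ij},\qquad j=1,\ldots,N.$$

### 2.2 Moment representation

Put $q=4K-2$. A *candidate* $\theta$ consists of $K'\le K$ triples $(\pi_k,\beta_k,m_k)$. Here $\pi$ is a probability vector, $\beta_k\in L^2(\mathcal T)$, and $m_k=(m_{k1},\ldots,m_{kq})$ represents the moments of $F_k$. In the distribution-free model $m_k$ ranges over $\mathbb R^q$. In the normal model it ranges over the closed set of moment vectors of normal laws, with zero variance allowed. With $m_{k0}=1$, define

$$A_r(x;\theta)=\sum_k\pi_k\sum_{l=0}^r\binom rl m_{k,r-l}\langle\beta_k,x\rangle^l .$$

The true value $\theta_0$ satisfies $E(Y^r\mid X)=A_r(X^c;\theta_0)$.

For $r+j\le q$, let $\Gamma_{rj}(t_1,\ldots,t_j)=E\{Y^rX^c(t_1)\cdots X^c(t_j)\}$. Write $\Gamma_{0,j+l}[\beta^l]$ for the result of integrating each of the last $l$ arguments against $\beta$, and set

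$$D(\theta;\Gamma)=\sum_{\substack{r\ge1,\ j\ge0\\ r+j\le q}}\Big\|\Gamma_{rj}-\sum_k\pi_k\sum_{l=0}^r\binom rl m_{k,r-l}\Gamma_{0,j+l}[\beta_k^l]\Big\|.\tag{2.1}$$

The function inside the norm equals $E[\{Y^r-A_r(X^c;\theta)\}X^c(t_1)\cdots X^c(t_j)]$, so $D(\theta_0;\Gamma)=0$.

### 2.3 Model estimation

Divide $\mathcal T$ into $B=\lceil\exp\sqrt{\log n}\rceil$ equal bins, and let $I(t)$ be the bin containing $t$. Let $\hat p(I)$ be the proportion of $t_{11},\ldots,t_{n1}$ in $I$. Put $V_{ij}(t)=U_{ij}1\{t_{ij}\in I(t)\}/\hat p\{I(t)\}$, taken as zero if the denominator vanishes. With $\hat\mu=n^{-1}\sum_iV_{i1}$, define

$$\hat\Gamma_{rj}(t_1,\ldots,t_j)=\frac1n\sum_{i=1}^nY_i^r\prod_{l=1}^j\{V_{il}(t_l)-\hat\mu(t_l)\}.$$

Among the candidates with $D(\theta;\hat\Gamma)<1/\log n$, choose $\hat\theta$ to minimize

$$S(\theta)=\sum_{k=1}^{K'}\big(1+\|\beta_k\|^2+|m_k|^2\big)$$

to within $1/n$. If there is no such candidate, choose $\hat\theta$ arbitrarily. Searching a countable dense set makes the choice measurable. Let $\hat K$ be the number of components, and put $\hat b_{k0}=\hat m_{k1}$ and $\hat\sigma_k^2=\hat m_{k2}-\hat m_{k1}^2$. This is a form of the residual method for inverse problems (Grasmair and others, 2011).

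For optimal rates we use a second estimator, in the normal model with $K_0=K$, $\mu=0$ and uniform times. Write $(N)_j=N(N-1)\cdots(N-j+1)$. The symmetric form $\Lambda_{rj}(f_1,\ldots,f_j)=E\{Y^r\prod_l\langle f_l,X\rangle\}$ has the unbiased estimator

$$\hat\Lambda_{rj}(f_1,\ldots,f_j)=\frac1n\sum_{i=1}^n\frac{Y_i^r}{(N)_j}\sum_{u_1,\ldots,u_j\ \mathrm{distinct}}\ \prod_{l=1}^jf_l(t_{iu_l})U_{iu_l}.$$

For an integer $R\le\min(N/2,\,2K-1)$, the criterion

$$\mathcal L(\theta)=\sum_{r=1}^RE\{A_r(X;\theta)^2-2Y^rA_r(X;\theta)\}$$

is a finite linear combination of terms $\Lambda_{rj}(\beta_{k_1},\ldots,\beta_{k_j})$ with $r+j\le2R$. Replacing each $\Lambda$ by $\hat\Lambda$ gives $\mathcal L_n$. Let $\tilde\theta$ be a measurable minimizer of $\mathcal L_n$ over the compact set $\Theta$ in (B4).

## 3. THEORETICAL RESULTS

Assumptions (A1)–(A3) of Section 5 require random times, moments of order above $4K-2$, mean-square Hölder continuity and nondegeneracy.

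**Theorem 1** Suppose that (A1)–(A3) hold, $K_0\le K$ and $N\ge4K-2$. In both the normal and the distribution-free model, $P(\hat K=K_0)\to1$ and, after relabeling,

$$\max_{k\le K_0}\big\{|\hat\pi_k-\pi_k|+|\hat b_{k0}-b_{k0}|+|\hat\sigma_k^2-\sigma_k^2|+\|\hat\beta_k-\beta_k\|\big\}\xrightarrow{p}0 .$$

In particular, if $\hat\phi_m$ is $L^2$-consistent for an eigenfunction $\phi_m$, then $\langle\hat\beta_k,\hat\phi_m\rangle$ is consistent for the coefficient $b_{km}$ of Yao and others (2011).

To describe rates, let $h_1=1$ and $h_m(t)=\sqrt2\cos\{(m-1)\pi t\}$ for $m\ge2$, and put $\|f\|_u^2=\sum_mm^{2u}\langle f,h_m\rangle^2$. Under (B1)–(B4), the slopes have smoothness $s$, and $\|f\|_{-a}^2$ is equivalent to the prediction loss $E\langle f,X\rangle^2$. The $h_m$ need not be eigenfunctions of $G$.

**Theorem 2** Let $\mathcal P$ be the class of normal models satisfying (B1)–(B4), with $K_0=K\ge2$ known. Take $R=2K-1$ for separated slopes, as in (B4)(i), or $R=3$ for affinely independent slopes, as in (B4)(ii). For all $n\ge1$, $N\ge2R$ and $u\in\{0,a\}$,

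$$\sup_{\mathcal P}E\min_{\varpi}\sum_{k=1}^K\|\tilde\beta_{\varpi(k)}-\beta_k\|_{-u}^2\le C\Big\{n^{-\frac{2(s+u)}{2s+2a+1}}+(nN)^{-\frac{2(s+u)}{2s+4a+1}}\Big\},$$

where $\varpi$ ranges over permutations. If the constant $C_0$ defining $\mathcal P$ is large enough, every estimator has maximal risk at least $c$ times the expression in braces. The positive constants $c$ and $C$ depend only on $K,s,a,C_0$.

These are the single-group rates of Yan and Yao (2026a, 2026b). Hence the missing labels cost only a constant factor, even for bounded $N$. The next theorem shows that some growth of $N$ with $K$ is necessary.

**Theorem 3** Let $K\ge2$, and fix any design satisfying (A1).

(a) If $N\le K-1$, two normal models with $K$ groups and disjoint sets of slopes can generate the same law of the data.

(b) If $N\le2K-2$, the same is true of two distribution-free models.

In each case the two models satisfy (A2)–(A3) and share one bounded, infinitely differentiable, finite-rank predictor.

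(c) If the law of $X$ is known, (A2)–(A3) hold and $N\ge2K-1$, the weights and slopes of a distribution-free model with at most $K$ groups are identified. By (b), the bound $2K-1$ is exact.

Let $N^*(K)$ be the least $N$ that permits consistent estimation of the weights and slopes throughout (A1)–(A3). Theorems 1 and 3 give

$$K\le N^*(K)\le4K-2\quad\text{(normal)},\qquad 2K-1\le N^*(K)\le4K-2\quad\text{(distribution-free)}.$$

Gaussian predictors are much more favorable.

**Theorem 4** Let $K\ge2$ and assume (A1) with normal measurement errors. Consider normal models with at most $K$ groups in which $X$ is Gaussian, with unknown continuous mean and covariance. The law of the data determines $K_0$ and all $(\pi_k,b_{k0},\sigma_k^2,\beta_k)$, up to relabeling and throughout this class, if and only if $2^N>K$.

## 4. CONCLUDING REMARKS

The order of $N^*(K)$ is now known, but its exact value is not. Reducing the upper bound would require more than the joint moments of total degree below $4K-2$. To see this, let $W$ and $W'$ be independent standard normal variables, and put $Y=c_ZW+(1-c_Z^2)^{1/2}W'$. The Hermite polynomials satisfy $E\{H_r(Y)H_j(W)\}=r!\,E(c_Z^r)1(r=j)$. Two different $K$-point laws on $(-1,1)$ can share their first $2K-2$ moments, and then all joint moments of $(Y,W)$ of degree at most $4K-3$ agree.

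Both estimators involve nonconvex optimization, and we claim no efficient algorithm. Our results also retain the assumption that group membership is independent of the predictor.

## 5. TECHNICAL ASSUMPTIONS

Throughout, $X$ is jointly measurable, and $c,C$ denote positive constants that may change between occurrences.

**(A1)** The $t_{ij}$ are i.i.d. with a possibly unknown density bounded away from zero. The $e_{ij}$ are i.i.d. with mean zero and finite variance. The times, the measurement errors and the $(X_i,Z_i,\varepsilon_i)$ are mutually independent.

**(A2)** For some $p>4K-2$ and $\delta>0$, we have $\sup_tE|X(t)|^p<\infty$, $E|\varepsilon|^p<\infty$ and $E\{X(t)-X(t')\}^2\le C|t-t'|^\delta$.

**(A3)** For linearly independent $f_1,\ldots,f_d\in\mathcal H$, no nonzero polynomial of degree at most $2K-1$ vanishes almost surely at $(\langle f_1,X^c\rangle,\ldots,\langle f_d,X^c\rangle)$.

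Assumption (A3) holds whenever these vectors have densities. It plays the role of the hyperplane condition of Hennig (2000).

For Theorem 2, fix $s>1/2$, $a>1/2$ and $C_0\ge1$.

**(B1)** Assumption (A1) holds with uniform times and $Ee_{ij}^2\le C_0$, and $\mu=0$.

**(B2)** For every $f\in L^2$, $(E|\langle f,X\rangle|^{4R})^{1/(4R)}\le C_0\|f\|_{-a}$.

**(B3)** Whenever $f_1,\ldots,f_{2K}$ are orthonormal for $\|\cdot\|_{-a}$ and $P$ is a polynomial of degree at most $R$,
$$E\,P(\langle f_1,X\rangle,\ldots,\langle f_{2K},X\rangle)^2\ge|P|^2/C_0,$$
where $|P|$ is the Euclidean norm of the coefficients.

**(B4)** The truth lies in the set $\Theta$ of $K$-component normal candidates with $\|\beta_k\|_s\le C_0$, $|b_{k0}|\le C_0$ and $\sigma_k^2\le C_0$. It has $\pi_k\ge1/C_0$, and one of the following holds:

(i) $\|\beta_k-\beta_l\|_{-a}\ge1/C_0$ for $k\ne l$;

(ii) $\|\sum_kx_k\beta_k\|_{-a}\ge|x|/C_0$ for all $x\in\mathbb R^K$ with $\sum_kx_k=0$.

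For large $C_0$, (B2)–(B3) hold for centered Gaussian processes with $E\langle f,X\rangle^2\asymp\|f\|_{-a}^2$. They also hold for non-Gaussian scale mixtures of such processes, with scales bounded away from zero and infinity.

## 6. AUXILIARY LEMMAS

**Lemma 1** Under (A1)–(A2) and $N\ge q$, $\ \max_{r+j\le q}\|\hat\Gamma_{rj}-\Gamma_{rj}\|=o_p(1/\log n)$.

*Proof.* Let $\gamma=\min(2,p/q)>1$. For $r+j\le q$, the product $Y_i^rU_{i1}\cdots U_{ij}$ has a finite $\gamma$th moment. This follows by integrating out the independent measurement errors and applying Hölder's inequality. By von Bahr and Esseen (1965), an average of $n$ i.i.d. variables with bounded $\gamma$th moment differs from its mean by $O(n^{1/\gamma-1})$ in $L^1$.

Apply this bound to $Y_i^r\prod_lU_{il}1(t_{il}\in I_l)$ for each of the at most $B^q$ choices of bins, and also to each $\hat p(I)$. Every bin has probability at least $c/B$, and $B=n^{o(1)}$. Hence, uniformly in $t_1,\ldots,t_j$,

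$$\frac1n\sum_iY_i^r\prod_{l=1}^jV_{il}(t_l)=E\Big\{Y^r\prod_{l=1}^jX_B(t_l)\Big\}+O_p(n^{-c}),$$

where $X_B(t)$ is the design-weighted average of $X$ over $I(t)$.

Interpolation between the second and $p$th moments in (A2) gives $\sup_tE|X_B(t)-X(t)|^q=O(B^{-c})$. By Hölder's inequality, replacing $X_B$ by $X$ costs $O(B^{-c})=o(1/\log n)$. The same argument applies to any $j$ distinct measurements, and to $\hat\mu$. Expanding the product in $\hat\Gamma_{rj}$ completes the proof. ∎

**Lemma 2** Assume (A2)–(A3). Let $\theta$ have positive weights, slopes in $\mathcal H$, and $D(\theta;\Gamma)=0$. Then $\theta$ and $\theta_0$ have the same distribution of slopes, and the same first two error moments conditional on the slope. In the normal model they have the same mixing distribution of $(\beta,b_0,\sigma^2)$.

*Proof.* Let $\nu_j$ be the signed measure $\sum_k\pi_km_{kj}\delta_{\beta_k}$ under $\theta$, minus the same measure under $\theta_0$. Then

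$$\Delta_r(x):=A_r(x;\theta)-A_r(x;\theta_0)=\sum_{j=0}^r\binom rj\int\langle\beta,x\rangle^{r-j}\,\nu_j(d\beta).$$

By (2.1), $\Delta_r(X^c)$ is orthogonal to every polynomial of degree at most $q-r$ in projections of $X^c$. If $\deg\Delta_r\le\min(q-r,2K-1)$, it is therefore orthogonal to itself, and (A3) gives $\Delta_r\equiv0$.

*Step 1.* This conclusion holds for every $r\le2K-1$. The leading terms, together with $\nu_0(\mathcal H)=0$, give $\int\langle\beta,x\rangle^r\nu_0(d\beta)=0$ for $0\le r\le2K-1$. Choose $x$ so that $\langle\cdot,x\rangle$ separates the at most $2K$ slopes. The Vandermonde matrix is then invertible, so $\nu_0=0$. This step uses only the equations in (2.1) with $j\le r\le2K-1$.

*Step 2.* All the $\nu_j$ are now supported on the $L\le K$ distinct true slopes. We show by induction that $\nu_j=0$ for $j\le q-2(L-1)=4K-2L$. Suppose $\nu_0=\cdots=\nu_{j-1}=0$. For $0\le i\le L-1$, the polynomial $\Delta_{j+i}$ has degree at most $i$, and $i\le q-(j+i)$. It therefore vanishes, and its leading term gives $\int\langle\beta,x\rangle^i\nu_j(d\beta)=0$. The Vandermonde argument yields $\nu_j=0$. Since $4K-2L\ge2$, the first assertion follows.

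*Step 3.* In the normal model, the two conditional error laws at a given slope are mixtures of at most $k'=K-L+1$ normals. They share their first $4K-2L\ge4k'-2$ moments. Convolve both with $N(0,1)$, and let $f$ be the difference of the resulting densities.

A nontrivial linear combination of $m$ normal densities with distinct variances has at most $2(m-1)$ zeros (Kalai and others, 2010). Perturbing the variances shows that $f$ has at most $4k'-2$ sign changes. If $f\ne0$, a polynomial of degree at most $4k'-2$ matching its signs has nonzero integral against $f$, a contradiction. Thus $f=0$. Finite normal mixtures, univariate or multivariate, determine their mixing distributions (Yakowitz and Spragins, 1968), which proves the last assertion. ∎

For $\theta\in\Theta$, let $d(\theta,\theta_0)^2$ be the minimum over relabelings of the sum of the squared differences in $\pi_k,b_{k0},\sigma_k^2$ and $\beta_k$, with slopes measured in $\|\cdot\|_{-a}$. The next lemma is an inverse bound of the kind studied for finite-dimensional mixtures by Do and others (2025).

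**Lemma 3** Under the conditions of Theorem 2, $\mathcal L(\theta)-\mathcal L(\theta_0)\ge c\,d(\theta,\theta_0)^2$ for all $\theta\in\Theta$, uniformly over $\mathcal P$.

*Proof.* Choose $2K$ functions, orthonormal for $\|\cdot\|_{-a}$, whose span contains both sets of slopes. Represent each slope by its coordinate vector $v_k\in\mathbb R^{2K}$, so that $|v_k|\le C_0$. Let $\Phi(\theta)$ list the coefficients of $A_1,\ldots,A_R$ in these coordinates. By (B3),

$$\mathcal L(\theta)-\mathcal L(\theta_0)=\sum_{r\le R}E\{A_r(X;\theta)-A_r(X;\theta_0)\}^2\ge|\Phi(\theta)-\Phi(\theta_0)|^2/C_0 .$$

The map $\Phi$ is polynomial in $(\pi,b_0,\sigma^2,v)$, and the parameters range over fixed finite-dimensional compact sets. Its leading terms determine $\sum_k\pi_kP(v_k)$ for all polynomials $P$ of degree at most $R$. The next two homogeneous parts determine $\sum_k\pi_km_{kj}P(v_k)$ for $j=1,2$ and $\deg P\le R-2$.

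At $\theta_0$ there are polynomials $Q_k$ with $Q_k(v_l)=1(k=l)$ and degree at most $(R-1)/2\le R-2$. They are products of $K-1$ affine functions in case (i), and affine functions in case (ii).

First, $\Phi(\theta)=\Phi(\theta_0)$ forces equality up to relabeling. In case (i), the Vandermonde argument identifies the weights and slopes. In case (ii), let $\nu$ be the slope distribution under $\theta$. The $Q_k$ are nonzero and orthogonal in $L^2(\nu)$, which has dimension at most $K$, so they form a basis. For affine $g$, the third moments give
$$\int gQ_kQ_l\,d\nu=\pi_kg(v_k)1(k=l).$$
Hence $gQ_k=g(v_k)Q_k$ in $L^2(\nu)$ for every affine $g$. It follows that each $v_k$ is an atom of $\nu$, with mass $\int Q_k\,d\nu=\pi_k$. In both cases, taking $P=Q_k$ then identifies $m_{k1}$ and $m_{k2}$.

Second, the derivative of $\Phi$ at $\theta_0$ is injective on directions with $\sum_k\dot\pi_k=0$. A direction in its kernel satisfies
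$$\sum_k\{\dot\pi_kP(v_k)+\pi_k\nabla P(v_k)\cdot\dot v_k\}=0\qquad(\deg P\le R).$$
The choice $P=Q_k^2g$, with $g$ affine, prescribes any value and gradient at $v_k$, and both vanish at the other atoms. Thus $\dot\pi_k=0$ and $\dot v_k=0$. The next two homogeneous parts then give $\dot m_{k1}=\dot m_{k2}=0$.

If the lemma failed, there would be convergent sequences $\theta_j,\theta_{0j}$ with $|\Phi(\theta_j)-\Phi(\theta_{0j})|/d(\theta_j,\theta_{0j})\to0$. By the first property their limits coincide after relabeling. A limit point of $(\theta_j-\theta_{0j})/|\theta_j-\theta_{0j}|$ would then contradict the second property. ∎

For $J\ge1$, put $\rho_m=m^{-2a}+J^{-2(s+a)}m^{2s}$ and $|f|_J^2=\sum_m\rho_m\langle f,h_m\rangle^2$.

**Lemma 4** Under the conditions of Theorem 2, there is a random variable $\Xi$ with $E\Xi^2\le C\{J/n+J^{2a+1}/(nN)\}$ such that, for all $r+j\le2R$ and all $f_l$ with $\|f_l\|_s<\infty$,

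$$|(\hat\Lambda_{rj}-\Lambda_{rj})(f_1,\ldots,f_j)|\le\Xi\,|f_1|_J\prod_{l\ge2}\|f_l\|_s .$$

For $j=0$ the right side is read as $\Xi$.

*Proof.* By (B2), Minkowski's inequality and $a>1/2$, both $\|X\|$ and $Y$ have bounded moments of order $4R$. The terms with $j=0$ thus have variance at most $C/n$.

For $j\ge1$, put $\xi_{r,\mathbf m}=(\hat\Lambda_{rj}-\Lambda_{rj})(h_{m_1},\ldots,h_{m_j})$. Given $(X_i,Y_i)$, the $i$th summand of $\hat\Lambda_{rj}$ is a $U$-statistic with mean $Y_i^r\prod_l\langle h_{m_l},X_i\rangle$. The variance of a $U$-statistic of order $j$ is at most $j/N$ times the second moment of its kernel (Hoeffding, 1948). Since $h_m^2\le2$, Hölder's inequality and (B2) give

$$nE\xi_{r,\mathbf m}^2\le E\{Y^{2r}\langle h_{m_1},X\rangle^2\|X\|^{2j-2}\}+\frac{j2^j}NE\{Y^{2r}(\|X\|^2+C_0)^j\}\le C\Big(m_1^{-2a}+\frac1N\Big).$$

Let $\Xi^2$ be the sum of the squared errors with $j=0$ and of all the terms $\xi_{r,\mathbf m}^2\rho_{m_1}^{-1}\prod_{l\ge2}m_l^{-2s}$. The cosine series of each $f_l$ converges absolutely and uniformly, so the Cauchy–Schwarz inequality gives the asserted bound.

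Finally, $\sum_mm^{-2s}<\infty$. Using $\rho_m^{-1}\le m^{2a}$ for $m\le J$ and $\rho_m^{-1}\le J^{2(s+a)}m^{-2s}$ for $m>J$, we obtain
$$\sum_m\rho_m^{-1}(m^{-2a}+N^{-1})\le C(J+J^{2a+1}/N).\qquad∎$$

The last lemma spreads a real number over several coordinates so that any few of them reveal only polynomial information about it. The proof combines additive masking modulo one with the symmetrization of Minsky and Papert (1969).

**Lemma 5** For $N\ge1$, there are uniformly bounded random vectors $\eta\in\mathbb R^{2N+3}$, with laws indexed measurably by $w\in[-1,1]$, such that $\sum_m\eta_m=w$. For every index set $\mathcal S$ with $|\mathcal S|\le N$ and every Borel set $\mathcal B$, the probability $P_w(\eta_{\mathcal S}\in\mathcal B)$ is a polynomial in $w$ of degree at most $|\mathcal S|$.

*Proof.* Let $O_1,\ldots,O_N$ be independent and uniform on $[0,1)$, and let $O_0$ be the fractional part of $w-\sum_{j\ge1}O_j$. Any $N$ of these $N+1$ variables are independent uniforms, whatever the value of $w$.

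The number $T=\sum_{j\ge0}O_j+1-w$ is an integer between $0$ and $N+2$. Given the $O_j$, choose $(\iota_1,\ldots,\iota_{N+2})$ uniformly among the binary vectors with $T$ ones. Then
$$\eta=(O_0+1,O_1,\ldots,O_N,-\iota_1,\ldots,-\iota_{N+2})$$
has sum $w$.

Suppose $\mathcal S$ selects $u$ of the $O_j$ and $v$ of the $\iota_l$. A prescribed binary pattern with $z$ ones has conditional probability $(T)_z(N+2-T)_{v-z}/(N+2)_v$. Expand this as a polynomial of degree $v$ in $w,O_0,\ldots,O_N$. Each monomial involves at most $v$ of the $O_j$. After multiplication by a bounded function of the $u$ selected variables, it involves at most $u+v\le N$ of them, and their joint law is free of $w$. The expectation is therefore a polynomial in $w$ of degree at most $v$. ∎

## 7. PROOFS OF MAIN THEOREMS

*Proof of Theorem 1.* By Lemma 1 and the subsequence criterion for convergence in probability, it suffices to consider a deterministic sequence with $\|\hat\Gamma-\Gamma\|\log n\to0$. We show that each of its subsequences has a further subsequence along which the conclusion holds.

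Let $S_0=\inf\{S(\theta):D(\theta;\Gamma)=0\}$, which is finite. On any set where $S$ is bounded,
$$|D(\theta;\hat\Gamma)-D(\theta;\Gamma)|\le C\|\hat\Gamma-\Gamma\|.$$
Every exact solution is therefore eventually feasible. Consequently $\limsup S(\hat\theta)\le S_0$ and $D(\hat\theta;\Gamma)\to0$.

Pass to a subsequence along which $\hat K$ is constant, the weights and moments converge, and the slopes converge weakly. Call the limit $\theta^*$. On bounded sets, the map $\beta\mapsto\Gamma_{0,j+l}[\beta^l]$ takes weak convergence to norm convergence. This is immediate for finite sums of product kernels, and it extends to $\Gamma_{0,j+l}$ by $L^2$ approximation. Hence $D(\theta^*;\Gamma)=0$, and

$$S_0\le S(\theta^*)\le\liminf S(\hat\theta)\le\limsup S(\hat\theta)\le S_0 .$$

Each squared slope norm is weakly lower semicontinuous, and their sum converges to its value at $\theta^*$. Each norm therefore converges, and so the slopes converge strongly.

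Moreover, $\theta^*$ minimizes $S$ among exact solutions. Each of the following operations preserves $D(\cdot\,;\Gamma)$ and, when it has any effect, strictly decreases $S$:

- projecting a slope onto $\mathcal H$;
- deleting a component of weight zero;
- merging identical components;
- in the distribution-free model, merging two components with the same slope and taking the weighted average of their moment vectors.

Thus $\theta^*$ has slopes in $\mathcal H$, positive weights, and components that are distinct in the sense of its model. By Lemma 2 it has $K_0$ components, with the true weights, slopes, intercepts and variances. ∎

*Proof of Theorem 2.* Put
$$J=\min\{n^{1/(2s+2a+1)},(nN)^{1/(2s+4a+1)}\}.$$
The claimed rate is of order $J^{-2(s+u)}$, and Lemma 4 gives $E\Xi^2\le CJ^{-2(s+a)}$.

*Upper bound.* Relabel $\tilde\theta$ to attain $d=d(\tilde\theta,\theta_0)$. The difference $\mathcal L_n-\mathcal L$ is a finite sum of terms $(\hat\Lambda_{rj}-\Lambda_{rj})(\beta_{k_1},\ldots,\beta_{k_j})$, with coefficients polynomial in $(\pi,b_0,\sigma^2)$. Pass from $\theta_0$ to $\tilde\theta$ by changing the coefficient and then one argument at a time. By symmetry, the changed argument can be placed first in Lemma 4. On $\Theta$ we have
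$$|\beta_k|_J\le\sqrt2\,C_0,\qquad|\tilde\beta_k-\beta_k|_J\le d+2C_0J^{-(s+a)}.$$
Lemma 3 and $\mathcal L_n(\tilde\theta)\le\mathcal L_n(\theta_0)$ now give

$$c\,d^2\le(\mathcal L-\mathcal L_n)(\tilde\theta)-(\mathcal L-\mathcal L_n)(\theta_0)\le C\,\Xi\,\{d+J^{-(s+a)}\}.$$

Thus $Ed^2\le CJ^{-2(s+a)}$, which proves the case $u=a$. The case $u=0$ follows from $\|f\|^2\le J^{2a}\|f\|_{-a}^2+J^{-2s}\|f\|_s^2$.

*Lower bound.* Let $X$ have independent $N(0,m^{-2a})$ coordinates in the basis $(h_m)$, and let $e_{ij}\sim N(0,1)$. Take equal weights and zero intercepts, with $\beta_k=h_k$ and $\sigma_k=1$ for $k\ge2$. Put $J_1=\max(\lceil J\rceil,K,32)$. For $\omega\in\{\pm1\}^{J_1}$ and a small constant $\kappa>0$, set

$$\beta_1=\beta^\omega=\kappa J_1^{-s-1/2}\sum_{m=1}^{J_1}\omega_mh_{J_1+m},\qquad\sigma_1^2=1-\|\beta^\omega\|_{-a}^2 .$$

For large $C_0$, these models satisfy (B1)–(B4) in both cases (i) and (ii).

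Reveal the labels, which can only help the estimator, and compare with the reference model having $\beta_1=0$ and $\sigma_1=1$. Given the times and $Z=1$, the vector $(Y,U)$ is normal. The marginal laws of $Y$ and $U$ agree with those in the reference model, where $Y$ and $U$ are independent. The conditional Kullback–Leibler divergence is therefore $-\frac12\log(1-\varrho)$, where
$$\varrho=g^T\operatorname{cov}(U)^{-1}g,\qquad g=\operatorname{cov}(U,Y).$$

Since $\varrho=\operatorname{var}\{E(\langle\beta^\omega,X\rangle\mid U)\}$, we have $\varrho\le\|\beta^\omega\|_{-a}^2\le1/2$. Since $\operatorname{cov}(U)$ dominates the identity, we also have $\varrho\le|g|^2$. The average of $|g|^2$ over the times is $N\|\beta^\omega\|_{-2a}^2$. The divergence for the whole sample is thus at most

$$\kappa^2n\min\{J_1^{-2s-2a},\,NJ_1^{-2s-4a}\}\le\kappa^2J_1 .$$

The Varshamov–Gilbert lemma supplies at least $2^{J_1/8}$ sign vectors at mutual Hamming distance at least $J_1/8$ (Tsybakov, 2009). The corresponding $\beta^\omega$ are at squared $\|\cdot\|_{-u}$ distance at least $cJ_1^{-2(s+u)}$ from each other and from $h_2,\ldots,h_K$. Relabeling therefore preserves this separation. By Fano's inequality, any test among these models has error probability at least
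$$1-\frac{\kappa^2J_1+\log2}{(J_1/8)\log2}\ge\frac12$$
for small $\kappa$. Since $J_1\le CJ$, the lower bound follows. ∎

*Proof of Theorem 3.* In (a) and (b), let $f_1,f_2,\ldots$ be finitely many smooth orthonormal functions with disjoint supports, and take $X=\sum_m(\eta_m+\zeta_m)f_m$. The vector $\zeta$ will be independent of everything else and will not affect $Y$. Given the times, the measurements involve at most $N$ coordinates of $\eta$. It therefore suffices to match the laws of $(Y,\eta_{\mathcal S})$ for all $|\mathcal S|\le N$.

(a) We use regular polygons, as in classical examples on projections of distributions (cf. Rényi, 1952). Let $W$ be uniform on the unit disc. Given $W$, encode $W_1$ and $W_2$ independently by Lemma 5, and concatenate the two blocks to form $\eta$. Let $\zeta$ be uniform on the unit ball of the subspace where both block sums vanish. Then $\eta+\zeta$ is bounded and has a density, so (A2)–(A3) hold.

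Let $\beta(\vartheta)$ have coefficient $\cos\vartheta$ throughout the first block and $\sin\vartheta$ throughout the second. Then
$$\langle\beta(\vartheta),X^c\rangle=W_1\cos\vartheta+W_2\sin\vartheta .$$
Take equal weights, standard normal errors, and slopes $\beta(\vartheta_k)$ with $\vartheta_k=\vartheta_0+2\pi k/K$ for $k=1,\ldots,K$.

For a product set $\mathcal B$, Lemma 5 shows that $P(\eta_{\mathcal S}\in\mathcal B\mid W)=Q(W)$ for a polynomial $Q$ of total degree at most $N$. Let $\mathcal R_\vartheta$ denote rotation by $\vartheta$. For bounded $g$, rotational invariance of $W$ gives

$$E\{g(Y)1(\eta_{\mathcal S}\in\mathcal B)\}=E\Big\{g(W_1+\varepsilon)\,\frac1K\sum_{k=1}^KQ(\mathcal R_{\vartheta_k}W)\Big\}.$$

The function $\vartheta\mapsto Q(\mathcal R_\vartheta W)$ is a trigonometric polynomial of degree less than $K$. Its average over $K$ equally spaced angles does not depend on $\vartheta_0$. The choices $\vartheta_0=0$ and $\vartheta_0=\pi/K$ prove (a).

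(b) Put $L=2K-1$. Let $\eta_1,\ldots,\eta_L$ be independent symmetric signs, and let $\zeta$ be uniform on the unit ball of $\{x:\sum_mx_m=0\}$. A polynomial that vanishes almost surely at $\eta+\zeta$ vanishes on $2K$ parallel hyperplanes. If its degree is at most $2K-1$ it is zero, so (A3) holds.

For $k=0,\ldots,L$, take $\beta_k=k\sum_mf_m$, and let $F_k$ have characteristic function

$$\chi_k(z)=\prod_{l\ne k}\cos(lz)\prod_{\substack{l<m\\ l,m\ne k}}\operatorname{sinc}\{(m-l)z\}.$$

Here the indices range over $0,\ldots,L$, and $\operatorname{sinc}x=(\sin x)/x$. Thus $F_k$ is the law of a sum of independent scaled signs and uniform variables. One model uses the even values of $k$ and the other the odd values, with weights $2^{1-L}\binom Lk$. The signed differences of the weights are proportional to $u_k=1/\prod_{l\ne k}(k-l)$.

Put $\tau_k=\tan(kz)$. For $|\mathcal S|=j$,
$$E\Big(e^{\mathrm izY}\prod_{m\in\mathcal S}\eta_m\ \Big|\ Z=k\Big)=\mathrm i^j\chi_k(z)\cos^L(kz)\,\tau_k^j .$$
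For $z$ outside a discrete set, the identity $\sin\{(k-l)z\}=\cos(kz)\cos(lz)(\tau_k-\tau_l)$ gives

$$u_k\chi_k(z)\cos^L(kz)=\frac{z^L\prod_{l<m}\operatorname{sinc}\{(m-l)z\}}{\prod_{l\ne k}(\tau_k-\tau_l)} .$$

The numerator is free of $k$. For $j<L$, the sum $\sum_k\tau_k^j/\prod_{l\ne k}(\tau_k-\tau_l)$ vanishes, because it is an $L$th divided difference of a polynomial of lower degree. By continuity, the two models have the same values of $E(e^{\mathrm izY}\prod_{m\in\mathcal S}\eta_m)$ for all $z$ and all $|\mathcal S|\le2K-2$. These values determine the required joint laws.

(c) The conditional expectations of $Y^rU_1\cdots U_j$ given the times determine $\Gamma_{rj}$ for $j\le r\le2K-1$. The known law of $X$ supplies every $\Gamma_{0j}$. Step 1 of the proof of Lemma 2 therefore applies to any two models with the same law of the data. ∎

*Proof of Theorem 4.* Suppose $2^N>K$. Then $N\ge2$, so the measurements determine $\mu$ and $G$. Associate with group $k$ the continuous vector-valued function

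$$\gamma_k(t)=\big(b_{k0},\ \sigma_k^2+\langle\beta_k,G\beta_k\rangle,\ (G\beta_k)(t)\big).$$

It determines $(b_{k0},\sigma_k^2,\beta_k)$, because $G$ is injective on $\mathcal H$.

Given the times, $(Y,U)$ is a finite normal mixture, which we may make nonsingular by adding independent standard normal noise. The entries of $\gamma_k(t_j)$ are the mean of $Y$, its variance, and its covariance with $U_j$ in component $k$. Identifiability of normal mixtures thus determines the law of $\{\gamma_Z(t_1),\ldots,\gamma_Z(t_N)\}$ for almost all times, and by continuity for all times.

For two models with the same law of the data, let $\nu$ be the difference between their laws of $\gamma_Z$. It has at most $2K$ atoms, and all its marginals at up to $N$ times vanish. We claim that any nonzero finitely supported signed measure with such marginals has at least $2^{N+1}$ atoms. This is the counting argument for null designs (cf. Frankl and Pach, 1983).

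For $N=0$, zero total mass requires two atoms. For $N\ge1$, choose a time at which two atoms take different values, and restrict the measure to each of these values. Both restrictions are nonzero and have vanishing marginals at up to $N-1$ times. By induction each has at least $2^N$ atoms, which proves the claim. Since $2K<2^{N+1}$, we conclude that $\nu=0$.

Conversely, suppose $2^N\le K$. Let $X=\sum_{m=1}^{N+1}\eta_mf_m$, with independent standard normal $\eta_m$ and disjointly supported $f_m$ as above. Consider the slopes $\sum_m\omega_mf_m$ with $\omega\in\{\pm1\}^{N+1}$. One model uses those with $\prod_m\omega_m=1$, and the other uses the rest. Each has $2^N$ groups, equal weights and standard normal errors.

Any $N$ times miss the support of some $f_m$. Changing the sign of that $\eta_m$ leaves the measurements and the law of $X$ unchanged, while it interchanges the two sets of slopes. The two models therefore generate the same law of the data. ∎
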